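\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[The Mills ratio beyond the NWU region]{The Mills ratio of the gamma-gamma distribution beyond the NWU region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baricz, Prabhu, Sahoo and Singh proved that the Mills ratio $M$ of the gamma-gamma distribution with shape parameters $a$ and $b$ is a complete Bernstein function when $\min\{a,b\}\leq1$. This is the region where the distribution is new worse than used (NWU). We ask what replaces this property when $a,b>1$, and we answer the question for all hyperbolically completely monotone (HCM) densities. For every HCM density, some convex combination of $M'$ and $M''$ is completely monotone. It follows that for $a,b>1$ every derivative of $M$ has exactly one zero, and that the same is true for the lognormal and inverse Gaussian distributions. For $a,b>1$ we also show that $M(x)/x$ is a generalized Stieltjes function of exact order $\min\{a,b\}$, and that the zero of $M^{(n)}$ grows linearly with $n$. The hazard rate has a second threshold: for the gamma-gamma distribution, all its derivatives change sign exactly once if and only if $1<\min\{a,b\}\leq2$.
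\end{abstract}

\maketitle

\section{\bf Introduction and Motivation}

Fix $a,b,\alpha>0$ and put $c=ab/\alpha$. The gamma-gamma distribution, or $K$-distribution, is the law of a product of two independent gamma random variables with shapes $a$ and $b$, scaled to have mean $\alpha$. In terms of the modified Bessel function $K_\nu$, its density is
\begin{equation}\label{pdf}
f_{a,b,\alpha}(x)=\frac{2c^{\frac{a+b}{2}}}{\Gamma(a)\Gamma(b)}\,x^{\frac{a+b}{2}-1}K_{a-b}\left(2\sqrt{cx}\right),\qquad x>0.
\end{equation}
For a positive probability density $f$ on $(0,\infty)$ we write
$$S(x)=\int_x^\infty f(t)\dd t,\qquad h(x)=\frac{f(x)}{S(x)},\qquad M(x)=\frac{S(x)}{f(x)}$$
for the survival function, the hazard rate and the Mills ratio.

Baricz et al. \cite{BPSS26} recently showed that \eqref{pdf} has the NWU property exactly when $\min\{a,b\}\leq1$. In that region they obtained much more: $M$ is a complete Bernstein function, or equivalently, $M(x)/x$ and $h(x)$ are Stieltjes functions \cite[Theorem 5]{BPSS26}. This fixes the sign of every derivative of $M$ and of $h$. For $a,b>1$ their conclusion on ageing is negative: the distribution is neither new better nor new worse than used.

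The endpoints suggest that some structure survives. If $a,b>1$, then $M$ blows up at the origin roughly like the completely monotone function $x^{1-\min\{a,b\}}$, while at infinity it grows like the Bernstein function $\sqrt{x/c}$. These two functions have derivatives of opposite signs at every order. We therefore ask whether each derivative of $M$ passes from one regime to the other through a single zero, and what becomes of the Stieltjes representations of $M(x)/x$ and $h(x)$. The answers hold in the following class, which is due to Bondesson \cite{Bo92}.

\begin{definition}
A function $f:(0,\infty)\to(0,\infty)$ is \emph{hyperbolically completely monotone} (HCM) if, for every $u>0$, the product $f(uv)f(u/v)$ is a completely monotone function of $v+1/v$. The \emph{index} of an HCM probability density $f$ is
$$m=\lim_{x\to0}\frac{\log(xf(x))}{\log x}\in(0,\infty].$$
\end{definition}

The existence of the limit is checked in Section 2. The gamma, beta prime, lognormal and inverse Gaussian densities are HCM, and so is the density of a product of independent variables with HCM densities \cite[Chapter 5]{Bo92}. In particular, \eqref{pdf} is HCM. Its index is $\min\{a,b\}$.

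We prove three statements about an arbitrary HCM density. First, $\omega M'+(1-\omega)M''$ is completely monotone for some $\omega\in[0,1]$. The value $\omega=1$ corresponds to the Bernstein property, and the general statement allows at most one zero for each derivative that is not identically zero. Second, for $\lambda\geq1$ the function $M(x)/x$ is a generalized Stieltjes function of order $\lambda$ if and only if $m\leq\lambda$. Third, $(\varepsilon x+1-\varepsilon)h(x)$ is a complete Bernstein function for some $\varepsilon\in[0,1]$ if and only if $m\leq2$.

The general shape criteria known to us concern the first two derivatives. Glaser's theorem \cite{Gl80} bounds the number of turning points of $h$ through the shape of $-f'/f$, and it easily gives the unimodality of the hazard rate of an HCM density. Baricz \cite{Ba10,Ba12} gave sufficient conditions for the convexity, concavity and reciprocal convexity of $M$, and treated the gamma distribution in detail. The closest result on all derivatives is \cite[Theorem 5]{BPSS26}. We claim no novelty for the range $m\leq1$, which is close to that theorem and to Bondesson's results on power weighting of generalized gamma convolutions \cite[Chapter 6]{Bo92}. Our contribution concerns $m>1$, where the hazard rate need not be monotone.

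Section 2 collects the tools. Section 3 counts the zeros of the derivatives of $M$. In Section 4 we find the Stieltjes order of $M(x)/x$ and use it to locate these zeros. Section 5 deals with the hazard rate, and Section 6 is a summary.

\section{\bf Preliminary Results}

A smooth function $g$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^ng^{(n)}\geq0$ for all $n\geq0$. Such a function is either positive or identically zero, and the class is closed under pointwise limits \cite[Chapter 1]{SSV12}. We write $\cL g(x)=\int_0^\infty e^{-xt}g(t)\dd t$, and we call $\mathbb{C}\setminus(-\infty,0]$ the cut plane.

For $\lambda>0$, the class $\cS_\lambda$ of \emph{generalized Stieltjes functions of order $\lambda$} consists of the finite functions
$$g(x)=A+\int_{[0,\infty)}\frac{\nu({\rm d}t)}{(x+t)^\lambda},\qquad x>0,$$
where $A\geq0$ and $\nu$ is a nonnegative measure. The members of $\cS_1$ are the \emph{Stieltjes functions}, and $B$ is a \emph{complete Bernstein function} if $B(x)/x\in\cS_1$. The next lemma is taken from \cite[Theorems 3, 7, 8, 10 and 11]{KP11} and \cite[Theorems 6.10 and 7.3]{SSV12}.

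\begin{lemma}\label{known}
Let $\lambda,\mu>0$.
\begin{enumerate}
\item[\bf a.] $\cS_\lambda$ is a convex cone closed under pointwise limits. Moreover, $\cS_\lambda\subset\cS_{\lambda+\mu}$ and $\cS_\lambda\cdot\cS_\mu\subset\cS_{\lambda+\mu}$.
\item[\bf b.] Every $g\in\cS_\lambda$ has the form $A+\cL(t^{\lambda-1}\ell(t))$ with $A\geq0$ and $\ell$ completely monotone.
\item[\bf c.] A function $g\geq0$ belongs to $\cS_1$ if and only if it extends holomorphically to the cut plane with $\im g(z)\leq0$ for $\im z>0$.
\item[\bf d.] The nonzero members of $\cS_1$ are exactly the reciprocals of the nonzero complete Bernstein functions. They are also exactly the functions
\begin{equation}\label{exprep}
C\exp\int_0^\infty\left(\frac1{x+t}-\frac1{1+t}\right)\xi(t)\dd t
\end{equation}
with $C>0$ and $\xi$ measurable, $0\leq\xi\leq1$.
\end{enumerate}
\end{lemma}

A Stieltjes function $g$ can also be written as $\int_{[0,\infty]}\frac{1+t}{x+t}\,\tilde\nu({\rm d}t)$, where $\tilde\nu$ has mass $g(1)$. Hence a sequence in $\cS_1$ that is bounded at $x=1$ has a pointwise convergent subsequence. By discretizing $\tilde\nu$, we also see that $g$ is the limit, together with all derivatives, of finite sums $\sum c_j/(x+t_j)$ with $c_j,t_j>0$.

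We turn to HCM densities. Throughout the paper we put
$$\Psi(x)=-1-\frac{xf'(x)}{f(x)}\qquad\mbox{and}\qquad R(x)=\frac{M(x)}{x}.$$
By \cite[Theorem 5.3.1]{Bo92}, every HCM function has the form $Cx^{\beta-1}g_1(x)g_2(1/x)$, where
$$g_j(x)=\exp\left(-b_jx-\int_{[1,\infty)}\log\frac{y+x}{y+1}\,\Gamma_j({\rm d}y)\right),$$
$b_j\geq0$, and the $\Gamma_j$ are nonnegative measures that integrate $1/(1+y)$. Differentiating, and putting $t=y$ for $j=1$ and $t=1/y$ for $j=2$, we get
\begin{equation}\label{Psi}
\Psi(x)=\Psi(1)+\int_{[0,\infty]}\frac{(x-1)(1+t)}{x+t}\,\rho({\rm d}t).
\end{equation}
Here $\rho$ is a finite nonnegative measure, and the kernel equals $x-1$ at $t=\infty$.

If $f$ is a probability density, then it is not a pure power, so $\rho\neq0$. Thus $\Psi$ is strictly increasing, extends to the cut plane, and satisfies $\im\Psi(z)>0$ for $\im z>0$. The integrability of $f$ forces $\Psi(0^+)<0<\Psi(\infty)$, and l'Hospital's rule gives $m=-\Psi(0^+)$. Directly from the definitions,
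\begin{equation}\label{Rint}
R(x)=\int_1^\infty\frac{f(xu)}{f(x)}\dd u=\int_1^\infty\exp\left(-\int_1^u\Psi(xy)\frac{{\rm d}y}{y}\right)\frac{{\rm d}u}{u}
\end{equation}
and
\begin{equation}\label{ode}
xR'(x)=\Psi(x)R(x)-1.
\end{equation}
In particular, $R$ is decreasing, so $M(x)=\mathcal{O}(x)$ as $x\to\infty$.

We call an HCM density \emph{elementary} if
\begin{equation}\label{elementary}
f(x)=Cx^{m-1}\prod_{j=1}^N(x+t_j)^{-\gamma_j},\qquad m,t_j,\gamma_j>0,\qquad \kappa:=\sum_{j=1}^N\gamma_j-m>0.
\end{equation}
Equivalently, $\Psi(x)=-m+\sum\gamma_jx/(x+t_j)$ and $\Psi$ takes both signs. The following lemma reduces our main proofs to this case.

\begin{lemma}\label{approx}
For every HCM density there are elementary densities whose Mills ratios converge pointwise to $M$, together with all derivatives. If $m<\infty$, they can be chosen with index $m$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{approx}]
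We use the identity
$$\frac{(x-1)(1+t)}{x+t}=\frac{1+t}{t}\left(\frac{x(1+t)}{x+t}-1\right).$$
If $m=\infty$, approximate $\rho$ weakly on $[0,\infty]$ by measures with finite support in $(0,\infty)$. If $m<\infty$, monotone convergence shows that $\tilde\rho=(1+1/t)\rho$ is finite and that $\Psi(x)=-m+\int\frac{x(1+t)}{x+t}\tilde\rho({\rm d}t)$. In this case approximate $\tilde\rho$ instead and keep $m$ fixed.

In both cases we obtain functions $\Psi_n(x)=-m_n+\sum_j\gamma_{n,j}x/(x+t_{n,j})$ that converge to $\Psi$ locally uniformly, with all derivatives. For large $n$ they take both signs, so they belong to elementary densities. They are increasing, so there are $x_0,\delta>0$ with $\Psi_n\geq\delta$ on $[x_0,\infty)$ for large $n$. For fixed $x$, the corresponding integrands in \eqref{Rint} are therefore bounded by a constant multiple of $u^{-1-\delta}$. Dominated convergence gives $R_n\to R$. The derivatives converge by \eqref{ode} and induction.
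\end{proof}

\begin{definition}
A smooth function $G:(0,\infty)\to\mathbb{R}$ belongs to the class $\cW$ if $\omega G'+(1-\omega)G''$ is completely monotone for some $\omega\in[0,1]$. We write $G^{[n]}=(-1)^{n-1}G^{(n)}$, so that $(G^{[n]})'=-G^{[n+1]}$.
\end{definition}

A positive smooth function on $(0,\infty)$ is called \emph{whale-shaped} if it tends to zero at both ends and each of its derivatives changes sign exactly once. Kwa\'snicki and Simon \cite[Theorem 1.13]{KS22} identified these functions as convolutions of an exponential density with a completely monotone function. The class $\cW$ is a differential version of their condition that allows unbounded functions.

\begin{lemma}\label{W}
Let $G$ be smooth on $(0,\infty)$.
\begin{enumerate}
\item[\bf a.] If $G_n\in\cW$, and $G_n'\to G'$ and $G_n''\to G''$ pointwise, then $G\in\cW$.
\item[\bf b.] Let $G(x)=A+Bx+\cL g(x)$ with $B\geq0$, where the integral converges absolutely for $x>0$. If $g\leq0$ on $(0,\tau)$ and $g\geq0$ on $(\tau,\infty)$ for some $\tau\in[0,\infty]$, then $G\in\cW$.
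\item[\bf c.] Let $G\in\cW$ and $n\geq1$. Either $G^{[n]}\equiv0$, or $G^{[n]}$ has at most one zero and its derivative is positive there. If $G^{[n]}\leq0$ on $(0,\infty)$, then $-G^{[n]}$ is completely monotone.
\item[\bf d.] Let $n\geq2$ and $G(x)=o(x^{n-1})$ as $x\to\infty$. If $G^{[n]}$ is nonnegative (nonpositive) on $(0,\infty)$, then so is $G^{[n-1]}$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{W}]
{\bf a.} Pass to a subsequence along which the weights $\omega_n$ converge.

{\bf b.} If $\tau<\infty$, then $\tau G'+G''=\tau B+\cL(t(t-\tau)g(t))$ is completely monotone. If $\tau=\infty$, then $G'$ is completely monotone.

{\bf c.} The function $\omega G^{[n]}+(1-\omega)(G^{[n]})'$ is completely monotone. This settles the case $\omega=1$. Otherwise put $\tau=\omega/(1-\omega)$. Then
$$\left(e^{\tau x}G^{[n]}(x)\right)'=e^{\tau x}C_n(x)$$
with $C_n$ completely monotone. The first assertion follows because $C_n$ is positive or identically zero. If $G^{[n]}\leq0$, then $e^{\tau x}G^{[n]}(x)$ increases to a limit $-A\leq0$, and
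$$-G^{[n]}(x)=Ae^{-\tau x}+\int_0^\infty e^{\tau y}C_n(x+y)\dd y$$
is completely monotone.

{\bf d.} The function $G^{[n-1]}$ is monotone, and by the growth assumption its limit at infinity is zero. Hence $G^{[n-1]}(x)=\int_x^\infty G^{[n]}(y)\dd y$.
\end{proof}

Finally, we record the behaviour of the $K$-distribution at the endpoints, which follows from the standard asymptotics of $K_\nu$ (see \cite[Section 3]{BPSS26}). With $m=\min\{a,b\}$,
\begin{equation}\label{ends}
f_{a,b,\alpha}(x)\sim\begin{cases}Cx^{m-1},&a\neq b,\\ Cx^{m-1}\log(1/x),&a=b,\end{cases}\quad\mbox{as }x\to0,\qquad M(x)\sim\sqrt{x/c}\quad\mbox{as }x\to\infty.
\end{equation}

\section{\bf Zeros of the derivatives of the Mills ratio}

Our main result is the following theorem. In the proof, \eqref{ode} becomes a Volterra equation with a log-convex kernel. Using log-convexity to control the solution of a renewal equation is a classical idea, see de Bruijn and Erd\H{o}s \cite{BE53}. Here it shows that the solution, once it begins to increase, increases forever.

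\begin{theorem}\label{main}
Let $M$ be the Mills ratio of an HCM probability density. Then there is $\omega\in[0,1]$ such that $\omega M'+(1-\omega)M''$ is completely monotone. Consequently, for every $n\geq1$, either $M^{(n)}$ vanishes identically or it has at most one zero in $(0,\infty)$, counted with multiplicity.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{main}]
By Lemma \ref{approx} and parts {\bf a} and {\bf c} of Lemma \ref{W}, it is enough to prove that $M\in\cW$ for the density \eqref{elementary}. The substitution $u=1/v$ in \eqref{Rint} gives
$$R(x)=\int_0^1v^{\kappa-1}\prod_{j=1}^N\left(\frac{1+t_j/x}{1+vt_j/x}\right)^{\gamma_j}{\rm d}v.$$
Thus $R$ is real analytic on $(0,\infty)$, and for large $x$ it has a convergent expansion $R(x)=1/\kappa+\sum_{n\geq1}r_nx^{-n}$. Define
$$k(t)=\sum_{n\geq1}\frac{r_nt^{n-1}}{(n-1)!}\qquad\mbox{and}\qquad p(t)=\sum_{j=1}^N\gamma_jt_je^{-t_jt}.$$
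These are entire functions of exponential type. For large $x$ we have
$$R=\frac1\kappa+\cL k,\qquad xR'=-\cL\big((tk)'\big),\qquad \Psi=\kappa-\cL p.$$
By the uniqueness of Laplace transforms, \eqref{ode} becomes
$$tk'(t)+(\kappa+1)k(t)=\frac{p(t)}{\kappa}+\int_0^tp(y)k(t-y)\dd y,\qquad t\geq0.$$
Put $g=k'$. Differentiating and dividing by $p(t)>0$, we obtain
\begin{equation}\label{Q}
Q(t):=\frac{tg'(t)+(\kappa+2)g(t)}{p(t)}=k(0)+\frac{p'(t)}{\kappa p(t)}+\int_0^t\frac{p(t-y)}{p(t)}\,g(y)\dd y.
\end{equation}

Let $\tau=\inf\{t>0:g(t)>0\}\in[0,\infty]$, so that $g\leq0$ on $(0,\tau)$. We claim that $g>0$ on $(\tau,\infty)$. Assume that $\tau<\infty$. The zeros of $g$ are then isolated, so $g$ is positive immediately to the right of $\tau$. If $\tau=0$, then $g(0)\geq0$. If $\tau>0$, then $g(\tau)=0$ and $g'(\tau)\geq0$. In both cases $Q(\tau)\geq0$.

Suppose that $g$ has a zero in $(\tau,\infty)$, and let $\tau_1$ be the first one. Then $g'(\tau_1)\leq0$, so $Q(\tau_1)\leq0$. On the other hand, \eqref{Q} gives
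\begin{align*}
Q(\tau_1)-Q(\tau)={}&\frac1\kappa\left(\frac{p'(\tau_1)}{p(\tau_1)}-\frac{p'(\tau)}{p(\tau)}\right)+\int_0^\tau\left(\frac{p(\tau_1-y)}{p(\tau_1)}-\frac{p(\tau-y)}{p(\tau)}\right)g(y)\dd y\\
&+\int_\tau^{\tau_1}\frac{p(\tau_1-y)}{p(\tau_1)}\,g(y)\dd y.
\end{align*}
The function $p$ is a positive combination of exponentials, hence log-convex. So $p'/p$ is nondecreasing, and $t\mapsto p(t-y)/p(t)$ is nonincreasing for every $y\geq0$. The first term is therefore nonnegative. The second is nonnegative because both factors of its integrand are nonpositive. The third is positive. Thus $Q(\tau_1)>Q(\tau)\geq0$. This contradiction proves the claim.

Integration by parts gives
\begin{equation}\label{Mrep}
M(x)=k(0)+\frac{x}{\kappa}+\cL g(x)
\end{equation}
for large $x$. Since $g$ eventually has one sign, the abscissa of convergence of $\cL g$, if finite, is a singular point of $\cL g$ by Landau's theorem \cite[Chapter II, Theorem 5b]{Wi41}. But $M$ is real analytic on $(0,\infty)$. Hence the integral converges absolutely, and \eqref{Mrep} holds, for all $x>0$. Part {\bf b} of Lemma \ref{W} now gives $M\in\cW$.
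\end{proof}

For $m>1$ the next theorem shows that the first two derivatives decide the behaviour of all the others.

\begin{theorem}\label{dichotomy}
Let $f$ be an HCM probability density of index $m\in(1,\infty]$.
\begin{enumerate}
\item[\bf a.] If $h$ is nondecreasing, then $M$ is completely monotone. If $M$ is convex, then $M''$ is completely monotone.
\item[\bf b.] If $M$ is not convex, then for every $n\geq1$ the function $M^{(n)}$ has exactly one zero $x_n$ in $(0,\infty)$. This zero is simple, $(-1)^nM^{(n)}$ is positive on $(0,x_n)$ and negative on $(x_n,\infty)$, and $x_1<x_2<x_3<\cdots$.
\item[\bf c.] Part {\bf b} applies whenever $f$ has finite moments of all positive orders and $h$ is not nondecreasing.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{dichotomy}]
{\bf a.} Apply Theorem \ref{main} and part {\bf c} of Lemma \ref{W} with $n=1$ and $n=2$.

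{\bf b.} We show that $M^{[n]}$ takes both signs. Since $m>1$, we have $f(0^+)=0$ and $M(0^+)=\infty$. If $M^{[j]}$ is bounded below on $(0,1]$, then so is $M^{[j-1]}(x)=M^{[j-1]}(1)+\int_x^1M^{[j]}(y)\dd y$. As $M^{[0]}=-M$ is not bounded below there, no $M^{[n]}$ is nonnegative everywhere.

Suppose that $M^{[n]}\leq0$ everywhere. If $n=1$, then $M$ is convex by part {\bf a}. If $n\geq2$, then $M(x)=\mathcal{O}(x)$ and part {\bf d} of Lemma \ref{W} give $M^{[2]}\leq0$, so $M$ is again convex. Both cases contradict the assumption.

By part {\bf c} of Lemma \ref{W}, $M^{[n]}$ has exactly one zero $x_n$, and its derivative is positive there. This means that $M^{[n+1]}(x_n)<0$, whence $x_n<x_{n+1}$.

{\bf c.} If $\Psi$ were bounded above, then $f$ would be bounded below by a multiple of a power at infinity, and some moment would be infinite. So $\Psi(\infty)=\infty$, and \eqref{Rint} gives $R(x)\leq1/\Psi(x)$ for large $x$. Hence $M(x)=o(x)$. A convex function with this growth is nonincreasing, which $M=1/h$ is not.
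\end{proof}

\begin{corollary}\label{examples}
The conclusion of part {\bf b} of Theorem \ref{dichotomy} holds for the $K$-distribution with $a,b>1$, for every lognormal distribution, and for every inverse Gaussian distribution.
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{examples}]
The indices are $\min\{a,b\}$, $\infty$ and $\infty$, and all moments are finite. In the first two cases $h(\infty)=0$, so $h$ is not nondecreasing. The inverse Gaussian density $Cx^{-3/2}e^{-Ax-B/x}$, where $A,B>0$, is strictly log-convex for large $x$. Hence $M(x)=\int_0^\infty f(x+y)/f(x)\dd y$ is eventually strictly increasing. In each case part {\bf c} of Theorem \ref{dichotomy} applies.
\end{proof}

\section{\bf The exact Stieltjes order of $M(x)/x$}

If $m>1$, then $R(x)=M(x)/x$ grows too fast at the origin to be a Stieltjes function. In this section we show that, for orders $\lambda\geq1$, growth at the origin is the only obstruction to membership in $\cS_\lambda$. We need two lemmas. The proof of the first adapts Bondesson's device \cite[Chapter 5]{Bo92} of multiplying an integral by its conjugate and passing to hyperbolic coordinates.

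\begin{lemma}\label{phase}
Let finitely many numbers $t_j\geq0$ and $\gamma_j>0$ be given, and put $\theta=\sum\gamma_j$. For $0<\mu<\theta$ define
$$\Phi_\mu(x)=\int_0^\infty y^{\mu-1}\prod_j\left(1+\frac{xy}{x+t_j}\right)^{-\gamma_j}{\rm d}y.$$
Then $\Phi_\mu^{1/\mu}\in\cS_1$. If $\mu+1<\theta$, then also $\Phi_{\mu+1}/\Phi_\mu\in\cS_1$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{phase}]
If $\vartheta=\arg z\in[0,\pi)$, then each $w_j=z/(z+t_j)$ has its argument in $[0,\vartheta]$. By this and symmetry, $\Phi_\mu$ is holomorphic in the cut plane. We first prove that
\begin{equation}\label{arg}
\Phi_\mu(z)\neq0\qquad\mbox{and}\qquad-\vartheta\leq\im\frac{\partial_\mu\Phi_\mu(z)}{\Phi_\mu(z)}\leq0.
\end{equation}
Rotating the path of integration through the angle $-\vartheta/2$ gives $\Phi_\mu(z)=e^{-\ii\mu\vartheta/2}J_\mu$, where
$$J_\mu=\int_0^\infty y^{\mu-1}\prod_j(1+\zeta_jy)^{-\gamma_j}\dd y,\qquad\zeta_j=e^{-\ii\vartheta/2}w_j,\qquad|\arg\zeta_j|\leq\frac\vartheta2<\frac\pi2.$$
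Write $J_\mu\overline{J_\mu}$ as a double integral in $y$ and $y'$, and put $y=ue^s$, $y'=ue^{-s}$. Then
\begin{equation}\label{double}
|J_\mu|^2=2\int_0^\infty\int_{\mathbb{R}}u^{2\mu-1}\prod_jA_j^{-\gamma_j}\dd s\dd u,\qquad A_j=1+|\zeta_j|^2u^2+u\left(\zeta_je^s+\overline{\zeta_j}e^{-s}\right).
\end{equation}
The same integral with the extra factor $\log y-\log y'=2s$ equals $2\ii\im(\overline{J_\mu}\,\partial_\mu J_\mu)$.

We have $\re A_j\geq\cos(\vartheta/2)(1+|\zeta_j|y)(1+|\zeta_j|y')$. So in both integrals we may insert
$$A_j^{-\gamma_j}=\frac1{\Gamma(\gamma_j)}\int_0^\infty v_j^{\gamma_j-1}e^{-v_jA_j}\dd v_j$$
and use Fubini's theorem. Put $Z=\sum v_j\zeta_j=|Z|e^{\ii\beta}$, where $Z\neq0$ and $|\beta|\leq\vartheta/2$. The factor that depends on $s$ is $\exp(-2u|Z|\cosh(s+\ii\beta))$. Since $|\beta|<\pi/2$, we can shift the line of integration, and we get
\begin{align*}
\int_{\mathbb{R}}e^{-2u|Z|\cosh(s+\ii\beta)}\dd s&=2K_0(2u|Z|)>0,\\
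\int_{\mathbb{R}}se^{-2u|Z|\cosh(s+\ii\beta)}\dd s&=-2\ii\beta K_0(2u|Z|).
\end{align*}
Consequently $|J_\mu|^2=\int{\rm d}\Lambda>0$ and $\im(\overline{J_\mu}\,\partial_\mu J_\mu)=-\int\beta\dd\Lambda$, where $\Lambda$ is the positive measure
$${\rm d}\Lambda=4u^{2\mu-1}K_0(2u|Z|)\dd u\prod_j\frac{v_j^{\gamma_j-1}}{\Gamma(\gamma_j)}e^{-v_j(1+|\zeta_j|^2u^2)}\dd v_j.$$
Thus $|\im(\partial_\mu J_\mu/J_\mu)|\leq\vartheta/2$, which proves \eqref{arg}.

An integration by parts in $y$ shows that $\mu\Phi_\mu(z)$ extends analytically to $-1<\mu<\theta$, with the value $1$ at $\mu=0$. Hence
$$L_\mu(z)=\int_0^\mu\frac{\partial_\nu(\nu\Phi_\nu(z))}{\nu\Phi_\nu(z)}\dd\nu$$
is a holomorphic logarithm of $\mu\Phi_\mu$ in the cut plane, and it is real on $(0,\infty)$. By \eqref{arg}, the imaginary parts of $L_\mu/\mu$ and of $L_{\mu+1}-L_\mu$ lie in $[-\pi,0]$ when $\im z>0$. Both assertions follow from part {\bf c} of Lemma \ref{known}.
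\end{proof}

The second lemma is a half-line form of a theorem of Brannan, Clunie and Kirwan \cite{BCK73} for the unit disc. We include a proof that uses their splitting idea. Related results on powers can be found in \cite[Section 6]{GT22}.

\begin{lemma}\label{power}
If $\sigma\in\cS_1$ and $\lambda\geq1$, then $\sigma^\lambda\in\cS_\lambda$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{power}]
We may assume that $\sigma\neq0$ and $\lambda>1$. Put $q=1-1/\lambda$. Call a pair $(P,s)$ admissible if $P(x)=\prod(x+u_j)^{-p_j}$ is a finite product, $u_j,p_j,s\geq0$, and $s+\sum p_j\leq\lambda$. We prove by induction on $n$ that $P\sigma^{s(1-q^n)}\in\cS_\lambda$ for all admissible pairs. For $n=0$ this follows from part {\bf a} of Lemma \ref{known}.

Assume the statement for $n$, and let $(P,s)$ be admissible. By \eqref{exprep}, $(P\sigma^s)^{1/\lambda}$ is a Stieltjes function, hence a limit of sums $\sum c_j/(x+t_j)$ with $c_j>0$. Multiplying by $P^q\sigma^{qs(1-q^n)}$, we see that $P\sigma^{s(1-q^{n+1})}$ is a limit of sums
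$$\sum_jc_j\frac{P(x)^q}{x+t_j}\,\sigma(x)^{qs(1-q^n)}.$$
Each pair $(P^q/(x+t_j),qs)$ is admissible, because $q\lambda+1=\lambda$. So these sums and their limit lie in $\cS_\lambda$, which completes the induction. Now take $P=1$ and $s=\lambda$, and let $n\to\infty$.
\end{proof}

\begin{theorem}\label{order}
Let $f$ be an HCM probability density of index $m$, and let $\lambda\geq1$. Then $M(x)/x\in\cS_\lambda$ if and only if $m\leq\lambda$. In particular, for the $K$-distribution with $m=\min\{a,b\}\geq1$ there is a nonnegative measure $\nu$ such that
$$M(x)=x\int_{[0,\infty)}\frac{\nu({\rm d}t)}{(x+t)^{m}},$$
and no smaller exponent admits such a representation.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{order}]
Let $m\leq\lambda$. By Lemma \ref{approx} we may assume that $f$ has the form \eqref{elementary}. With $u=1+y$, formula \eqref{Rint} reads
\begin{equation}\label{Ry}
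R(x)=\int_0^\infty(1+y)^{m-1}\prod_{j=1}^N\left(1+\frac{xy}{x+t_j}\right)^{-\gamma_j}{\rm d}y.
\end{equation}
The binomial series gives
$$(1+y)^{m-1}=\frac{y^{\lambda-1}}{(1+y)^{\lambda-m}}\left(1-\frac1{1+y}\right)^{1-\lambda}=\sum_{n\geq0}\frac{(\lambda-1)_n}{n!}\frac{y^{\lambda-1}}{(1+y)^{\lambda-m+n}},$$
where the rising factorials $(\lambda-1)_n$ are nonnegative. Insert this in \eqref{Ry} and integrate term by term.

The $n$th integral is the function $\Phi_\lambda$ of Lemma \ref{phase} with one additional factor, given by $t_0=0$ and $\gamma_0=\lambda-m+n$. This factor is omitted if $\gamma_0=0$. The total exponent is $\theta=\lambda+n+\kappa>\lambda$. By Lemmas \ref{phase} and \ref{power}, every term lies in $\cS_\lambda$, and hence so does $R$.

Conversely, suppose that $R\in\cS_\lambda$ for some $\lambda>0$. Then $x^\lambda R(x)$ is nondecreasing, and so it is bounded near the origin. Since $S(0^+)=1$, we get $xf(x)\geq Cx^\lambda$ near the origin for some $C>0$. This gives $m\leq\lambda$. For the $K$-distribution the constant term $R(\infty)$ vanishes by \eqref{ends}.
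\end{proof}

When $m<\infty$, Theorem \ref{order} shows that the inverse Laplace transform of $R$ is real analytic on $(0,\infty)$. This lets us locate the zeros in Theorem \ref{dichotomy} and identify the weight $\omega$. Kwa\'snicki and Simon \cite{KS22} used Post's inversion formula in a similar way for bell-shaped functions.

\begin{theorem}\label{zeros}
Let $f$ be an HCM probability density of index $m\in(1,\infty)$ whose Mills ratio is not convex. Then the weight $\omega$ in Theorem \ref{main} is unique, lies in $(0,1)$, and the zero $x_n$ of $M^{(n)}$ satisfies
$$\lim_{n\to\infty}\frac{x_n}{n}=\frac{1-\omega}{\omega}.$$
This applies to the $K$-distribution with $a,b>1$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{zeros}]
Let $\omega$ be any weight given by Theorem \ref{main}. Both $M'$ and $M''$ change sign, so $0<\omega<1$. Put $\tau=\omega/(1-\omega)$.

By Theorem \ref{order} and Lemma \ref{known}, $R=A+\cL k$ with $k(t)=t^{m-1}\ell(t)$ and $\ell$ completely monotone. Since $\ell$ is nonincreasing and convex,
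$$tk(t)\leq m\int_0^tk(y)\dd y\qquad\mbox{and}\qquad t|k'(t)|\leq(m-1)k(t)+2^mk(t/2).$$
These bounds justify an integration by parts:
$$M'(x)=A+\int_0^\infty(1-xt)e^{-xt}k(t)\dd t=A+\cL q(x),\qquad q(t)=-tk'(t).$$
The function $q$ is real analytic on $(0,\infty)$ and not identically zero, so its zeros are isolated. Moreover, $\tau M'+M''=\tau A+\cL((\tau-t)q(t))$ is completely monotone. By Bernstein's theorem and uniqueness, $(\tau-t)q(t)\geq0$.

The Post--Widder formula \cite[Chapter VII, Theorem 6a]{Wi41} gives
$$\lim_{n\to\infty}\frac1{n!}\left(\frac nt\right)^{n+1}M^{[n+1]}\left(\frac nt\right)=q(t),\qquad t>0.$$
Choose $t'<\tau<t''$ with $q(t')>0>q(t'')$. For large $n$ we then have $n/t''<x_{n+1}<n/t'$. Since $t'$ and $t''$ can be taken arbitrarily close to $\tau$, we get $x_n/n\to1/\tau$. This limit determines $\omega$.
\end{proof}

\begin{remark}
For $a=3/2$, $b=2$ and $\alpha=3$ everything is explicit. Here $f(x)=2\sqrt{x}e^{-2\sqrt x}$ and
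$$M(x)=\sqrt x+1+\frac1{2\sqrt x},\qquad M'(x)+M''(x)=\int_0^\infty e^{-xt}\frac{(1-t)^2}{2\sqrt{\pi t}}\dd t.$$
Thus $\omega=1/2$, the exact order of $M(x)/x$ is $3/2$, and direct differentiation gives $x_n=n-\frac12$.
\end{remark}

\section{\bf A second threshold for the hazard rate}

For $m\leq1$, part {\bf d} of Lemma \ref{known} transfers the structure of $M$ to $h=1/M$. The following theorem shows that a transfer is still possible up to $m=2$. The single crossing in its proof is an instance of the level-crossing condition of Kwa\'snicki \cite{Kw20}.

\begin{theorem}\label{hazard}
Let $f$ be an HCM probability density of index $m$.
\begin{enumerate}
\item[\bf a.] The function $(\varepsilon x+1-\varepsilon)h(x)$ is a complete Bernstein function for some $\varepsilon\in[0,1]$ if and only if $m\leq2$.
\item[\bf b.] If $m\leq2$, then $-h\in\cW$. Hence every derivative of $h$ either vanishes identically or has at most one zero in $(0,\infty)$, counted with multiplicity.
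\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{hazard}]
{\bf a.} A nonzero complete Bernstein function $B$ is positive and concave, so $B(x)\geq B(1)x$ on $(0,1]$. The stated property therefore implies $h(x)\geq h(1)x$ on $(0,1]$, and thus $m\leq2$.

Conversely, let $m\leq2$. We first show that $R$ is a product of two Stieltjes functions. For an elementary density, write $(1+y)^{m-1}=(1+y)(1+y)^{-(2-m)}$ in \eqref{Ry}. In the notation of Lemma \ref{phase}, with the additional factor $t_0=0$, $\gamma_0=2-m$ (omitted if $m=2$), we have $\theta=2+\kappa$ and
$$R=\Phi_1+\Phi_2=\Phi_1\cdot\left(1+\Phi_2/\Phi_1\right).$$
Both factors lie in $\cS_1$. For a general density, use Lemma \ref{approx}, rescale the two factors of each approximant so that they agree at $x=1$, and pass to a subsequence along which both converge.

By \eqref{exprep}, $R$ has a holomorphic logarithm in the cut plane that is real on $(0,\infty)$. Let $\Theta$ be its imaginary part. Equation \eqref{ode} persists by analytic continuation. On a ray $z=re^{\ii p\pi}$ with $0<p<1$ it gives
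$$r\frac{\partial}{\partial r}\Theta(z)=\im\Psi(z)-\im\frac1{R(z)}.$$
At a point where $\Theta=-\pi$ the value of $R$ is real, so the right-hand side equals $\im\Psi(z)>0$. Hence $\Theta+\pi$ has at most one zero on the ray, and there it passes from negative to positive values.

By part {\bf c} of Lemma \ref{known}, $R(x^p)$ is also a product of two Stieltjes functions. It therefore has the form \eqref{exprep} with $0\leq\xi\leq2$. The Stieltjes inversion formula gives $\xi(t)=-\Theta(t^pe^{\ii p\pi})/\pi$ for almost every $t$. So there is $s_p\in[0,\infty]$ such that $\xi\geq1$ on $(0,s_p)$ and $\xi\leq1$ on $(s_p,\infty)$. In other words, $0\leq\xi-\mathbf{1}_{(0,s_p)}\leq1$. With $\varepsilon_p=1/(1+s_p)$ we have
$$\exp\int_0^{s_p}\left(\frac1{x+t}-\frac1{1+t}\right){\rm d}t=\frac{\varepsilon_px+1-\varepsilon_p}{x}.$$
It follows that $xR(x^p)/(\varepsilon_px+1-\varepsilon_p)\in\cS_1$. Let $p\to1$ along a sequence on which $\varepsilon_p$ converges to some $\varepsilon$. Then $M(x)/(\varepsilon x+1-\varepsilon)\in\cS_1$, and its reciprocal is a complete Bernstein function.

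{\bf b.} By part {\bf a}, $h(x)=x\sigma(x)/(\varepsilon x+1-\varepsilon)$ with $\sigma\in\cS_1$. Approximate $\sigma$ by finite sums, and $\varepsilon$ by numbers in $(0,1)$. By part {\bf a} of Lemma \ref{W}, it is then enough to show that $-H\in\cW$ for
$$H(x)=\sum_j\frac{c_jx}{(x+t_j)(x+s)},\qquad c_j,t_j,s>0.$$
We have $-H=\cL g$, where
$$e^{st}g(t)=\sum_jc_j\left(t_j\int_0^te^{(s-t_j)y}\dd y-1\right).$$
The right-hand side increases with $t$, so part {\bf b} of Lemma \ref{W} applies. The assertion on zeros follows from part {\bf c} of that lemma.
\end{proof}

\begin{corollary}\label{whale}
The hazard rate of the $K$-distribution is whale-shaped if and only if $1<\min\{a,b\}\leq2$. If $\min\{a,b\}>2$, then $h''$ changes sign at least twice.
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{whale}]
Put $m=\min\{a,b\}$. If $m\leq1$, then $h$ is completely monotone, so it is not whale-shaped. If $m>1$, then $h(0^+)=h(\infty)=0$ by \eqref{ends}, and $h$ is not monotone. By part {\bf d} of Lemma \ref{W}, every derivative of $h$ then takes both signs. For $1<m\leq2$ the result now follows from Theorem \ref{hazard}.

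Let $m>2$. Then $h(x)/x\to0$ as $x\to0$, so $h$ is not concave on any interval $(0,\delta)$. Since $h$ is positive and tends to zero at both ends, it is not concave on any half-line, and it is not convex on $(0,\infty)$. Thus $h''$ takes a positive, a negative and a positive value, in this order.
\end{proof}

\begin{remark}
For larger shape parameters the number of zeros of $h^{(n)}$ can be unbounded in $n$, although $M^{(n)}$ always has exactly one. Take $a=(N+1)/2$, $b=a+1/2$ and $c=1$, with $N$ a positive integer. Then
$$S(x)=e^{-2\sqrt x}\sum_{j=0}^N\frac{(2\sqrt x)^j}{j!}.$$
By Szeg\H{o}'s theorem \cite{Sz24}, the zeros of the polynomials $\sum_{j\leq N}(Nw)^j/j!$ accumulate at every point of the curve $|we^{1-w}|=1$, $|w|\leq1$, and in particular at $w=1$. So for suitable large $N$ the function $S$ has a zero in the half-plane $\re z>0$.

The function $h=-S'/S$ has finitely many poles in the cut plane. They are nonreal and simple, with residue $-1$. Among the poles of largest real part, let $z_0$ be the one with the smallest positive imaginary part. For $x$ in a compact interval $I$ far enough to the right, $z_0$ and $\overline{z_0}$ are strictly closer to $x$ than the cut and the other poles. Subtracting their principal parts and using Cauchy's estimates, we get
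$$\frac{(-1)^{n+1}}{n!}|x-z_0|^{n+1}h^{(n)}(x)=2\cos\big((n+1)\arg(x-z_0)\big)+o(1)$$
uniformly on $I$. Since $\arg(x-z_0)$ is not constant on $I$, the number of sign changes of $h^{(n)}$ grows at least linearly in $n$.
\end{remark}

\section{\bf Summary}

For every HCM density, a convex combination of the first two derivatives of the Mills ratio is completely monotone, and the index at the origin decides to which classes $\cS_\lambda$, $\lambda\geq1$, the function $M(x)/x$ belongs. For the gamma-gamma distribution, with $m=\min\{a,b\}$, this gives the following picture. The first row is due to Baricz et al. \cite{BPSS26}.

\begin{center}
\begin{tabular}{c|c|c|c}
 & zeros of $M^{(n)}$, $n\geq1$ & $M(x)/x$ & hazard rate\\ \hline
$m\leq1$ & none & Stieltjes & Stieltjes\\
$1<m\leq2$ & exactly one & exact order $m$ & whale-shaped\\
$m>2$ & exactly one & exact order $m$ & unimodal, not whale-shaped
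\end{tabular}
\end{center}

\noindent In the last two rows the zero of $M^{(n)}$ increases with $n$ and is asymptotically proportional to $n$. We have not determined the exact number of zeros of $h^{(n)}$ for $m>2$ and $n\geq2$.

\end{document}
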